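# A Direct Proof of the Taga–Mase Error Bound for Loopy Belief Propagation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a network with loops, belief propagation (BP) only approximates the marginal probabilities. Taga and Mase proved that the error of a convergent belief is at most the corresponding row sum of Dobrushin's interdependence matrix. Their proof compares Gibbs measures on a network containing the infinite computation tree. In this paper, we obtain the bound by multiplying out the messages that enter one node. The proof involves only that node and its neighbors, and it relies on no outside result. It gives the bound in total variation and at every iteration, whether or not the algorithm converges. We also show by an example that the bound is sharp.

## 1 Introduction

The BP algorithm of Pearl [7] computes the marginal probabilities of a tree-shaped probabilistic network by passing messages along its edges. Run on a network with loops, it is known as loopy BP (LBP). Its outputs, the beliefs, are then approximations, and one wants to know how far off they can be.

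Weiss [11] studied LBP by unwrapping the network into a computation tree, and Tatikonda and Jordan [10] related its limits to Gibbs measures on that tree. Taga and Mase [9, Theorem 1] went on to prove that a convergent belief satisfies

$$|p_i(x_i)-b_i(x_i)|\le\min\{1,c_i(\gamma)\},$$

where $c_i(\gamma)$ is the $i$-th row sum of Dobrushin's matrix. They represent the belief by a Gibbs measure on the computation tree and embed the tree and the network in a common space. They then extend both potentials to that space and apply Dobrushin's comparison estimates from Georgii [2].

Ihler [3] later bounded the error by a recursion on the self-avoiding walk tree. Mooij and Kappen [6] used convexity to enclose the marginal in a box propagated over a subtree, and deduced from the computation tree that the box contains the belief too. Bounding a marginal through its conditional distributions is also the basis of Leisink and Kappen [4]. For locally tree-like networks, this is a standard way to control the error of BP, see Montanari and Urbanke [5, Sect. 5.1].

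The works closest to ours are [6] and the paper of Rosen-Zvi, Jordan and Yuille [8]. The latter shows that beliefs are averages of conditional distributions (Theorem 1 there). It does so through pairwise beliefs, the Bethe approximation and reparameterization, and it draws no error bound from this fact.

In this paper, we observe that this averaging property is all that the theorem of Taga and Mase needs from LBP, and that it follows from a single use of the distributive law. The property itself and the use of convexity belong to the works above. Our contribution is the resulting proof, which needs no tree expansion, Gibbs measure theory, comparison estimate, box propagation or reparameterization. It does not even use the exactness of BP on trees.

Sections 2 and 3 recall the algorithm and Dobrushin's matrix. The proof is in Sect. 4. Section 5 examines the strength of the bound on two examples, and Sect. 6 closes with some remarks.

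## 2 BP Algorithm and Its Messages

The setting is that of [9]. Let $G$ be a finite undirected network, and write $\partial i$ for the set of neighbors of a node $i$. Each node $i$ has a finite state space $E_i$, and the joint distribution is

$$p(x)=\frac1Z\prod_{i\sim j}\phi_{ij}(x_i,x_j)\prod_{i\in G}\phi_i(x_i).\tag{1}$$

All factors are positive, the first product runs over the edges, and $\phi_{ij}(x_i,x_j)=\phi_{ji}(x_j,x_i)$. In each formula, $Z$ is the constant that makes the left side sum to one. The marginal of $p$ at $i$ is denoted by $p_i$.

Starting from $m^{(0)}_{ji}\equiv1$, the algorithm computes the *messages*

$$m^{(n+1)}_{ji}(x_i)=\frac1Z\sum_{x_j\in E_j}\phi_{ij}(x_i,x_j)\,\phi_j(x_j)\prod_{k\in\partial j\setminus\{i\}}m^{(n)}_{kj}(x_j).\tag{2}$$

We shall use only the fact that an updated message has the form

$$m_{ji}(x_i)=\sum_{x_j\in E_j}\phi_{ij}(x_i,x_j)\,w_j(x_j)\qquad\text{for some positive function }w_j.\tag{3}$$

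If the messages converge, their limits have this form as well. Indeed, by (3) the ratio of two entries of a message is at most $\max\phi_{ij}/\min\phi_{ij}$. So the limits are positive, and we may let $n\to\infty$ in (2).

The *belief* formed from the messages entering $i$ is

$$b_i(x_i)=\frac1Z\,\phi_i(x_i)\prod_{j\in\partial i}m_{ji}(x_i).\tag{4}$$

It is called a *convergent belief* when the $m_{ji}$ are the limit messages.

## 3 Conditional Distributions and Dobrushin's Matrix for Pair Potentials

Fix a node $i$, and let $\xi,\eta$ range over the configurations of $\partial i$. By (1), the conditional distribution of $x_i$ given all other variables depends only on the configuration $\xi$ of the neighbors. It equals

$$\gamma_i(x_i\mid\xi)=\frac1{Z_i(\xi)}\,\phi_i(x_i)\prod_{j\in\partial i}\phi_{ij}(x_i,\xi_j),\tag{5}$$

where $Z_i(\xi)$ is the normalizing constant.

For distributions $\mu,\nu$ on $E_i$, put $\|\mu-\nu\|=\max_{A\subset E_i}|\mu(A)-\nu(A)|$. *Dobrushin's interdependence matrix* [1, 2] has the entries

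$$C_{ij}(\gamma)=\max\bigl\{\|\gamma_i(\cdot\mid\eta)-\gamma_i(\cdot\mid\xi)\| : \eta_k=\xi_k\text{ for all }k\ne j\bigr\}.\tag{6}$$

They vanish unless $j\in\partial i$. We write $c_i(\gamma)=\sum_{j\in G}C_{ij}(\gamma)$ for the row sum, and

$$d_i(\gamma)=\max_{\eta,\xi}\|\gamma_i(\cdot\mid\eta)-\gamma_i(\cdot\mid\xi)\|$$

for the unrestricted maximum. Since the distributions (5) are positive, $d_i(\gamma)<1$.

## 4 Direct Comparison of Marginal Probabilities and Beliefs

We first write the belief as an average of the conditional distributions.

**Proposition 1** (cf. [8]). *If the messages entering $i$ have the form (3), then $b_i=\sum_\xi q(\xi)\,\gamma_i(\cdot\mid\xi)$ for some probability distribution $q$.*

*Proof.* Insert (3) into (4), multiply out, and use (5):

$$b_i(x_i)=\frac1Z\sum_\xi\phi_i(x_i)\prod_{j\in\partial i}\phi_{ij}(x_i,\xi_j)\,w_j(\xi_j)=\sum_\xi\gamma_i(x_i\mid\xi)\,\underbrace{\frac{Z_i(\xi)}{Z}\prod_{j\in\partial i}w_j(\xi_j)}_{q(\xi)}.$$

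The weights $q(\xi)$ are positive, and summing over $x_i$ shows that they add up to one. □

The theorem of Taga and Mase follows, in a slightly stronger form.

**Theorem 1.** *Let $b_i$ be a convergent belief at a node $i$ of $(G,p)$. Then, for all $x_i\in E_i$,*

$$|p_i(x_i)-b_i(x_i)|\le\|p_i-b_i\|\le d_i(\gamma)\le\min\{1,c_i(\gamma)\}.\tag{7}$$

*Proof.* Conditioning on the neighbors gives $p_i=\sum_\eta p_{\partial i}(\eta)\,\gamma_i(\cdot\mid\eta)$, where $p_{\partial i}$ is their joint distribution. By Proposition 1,

$$\|p_i-b_i\|=\Bigl\|\sum_{\eta,\xi}p_{\partial i}(\eta)\,q(\xi)\bigl(\gamma_i(\cdot\mid\eta)-\gamma_i(\cdot\mid\xi)\bigr)\Bigr\|\le d_i(\gamma).$$

Now turn $\eta$ into $\xi$ one coordinate at a time. By (6), the change at $j$ moves $\gamma_i$ by at most $C_{ij}(\gamma)$. The triangle inequality gives $d_i(\gamma)\le c_i(\gamma)$. □

Convergence served only to provide the form (3), so it can be dropped.

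**Corollary 1.** *For any positive initial messages and any order of updates, the current belief at $i$ satisfies (7) once each message entering $i$ has been updated. So does the belief at every positive fixed point of (2).*

*Proof.* In both cases the messages entering $i$ have the form (3), and the proof of Theorem 1 applies unchanged. □

## 5 Examples

The proof is now complete, and this section only illustrates the bound. First, $c_i(\gamma)$ cannot be replaced by a smaller function of $c_i(\gamma)$ anywhere in the range $(0,1)$. The example uses the description of BP on a single loop as a power iteration, due to Weiss [11].

**Proposition 2.** *For each $c\in(0,1)$, there are networks with four nodes on which LBP with parallel updates converges and which have a node $i$ with $c_i(\gamma)=c$ and $|p_i(0)-b_i(0)|$ arbitrarily close to $c$.*

*Proof.* Let all one-body factors equal $1$. Take a triangle $j,k,l$ with states $\{0,1,2\}$, and put on each of its edges the factor

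$$K=\begin{pmatrix}1&\varepsilon&\varepsilon\\ \varepsilon&\varepsilon&2\\ \varepsilon&2&\varepsilon\end{pmatrix},\qquad\varepsilon>0.$$

Attach to $j$ a node $i$ with states $\{0,1\}$, and set

$$\phi_{ij}(0,x_j)=\frac{1-c}2+c\,1_{\{0\}}(x_j),\qquad\phi_{ij}(1,x_j)=1-\phi_{ij}(0,x_j).$$

Then $\gamma_i(x_i\mid x_j)=\phi_{ij}(x_i,x_j)$, so $c_i(\gamma)=c$.

The message from $i$ to $j$ is always constant. Hence each message on the triangle at step $n$ is proportional to $K^n(1,1,1)^{\mathsf T}$, and LBP converges by the Perron–Frobenius theorem. This vector is proportional to $(t_n,1,1)^{\mathsf T}$, where

$$t_{n+1}=\frac{t_n+2\varepsilon}{\varepsilon t_n+\varepsilon+2}\le\frac{t_n}2+\varepsilon.$$

Thus $t=\lim t_n\le2\varepsilon$, and

$$p_i(0)-b_i(0)=c\Bigl(p_j(0)-\frac{t^2}{t^2+2}\Bigr).$$

At $\varepsilon=0$, the only configuration of the triangle with nonzero weight is $(0,0,0)$, because the states $1$ and $2$ cannot alternate around it. So $p_j(0)\to1$ as $\varepsilon\to0$, and the error tends to $c$. □

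Next, $d_i(\gamma)$ remains informative when $c_i(\gamma)\ge1$. Take the Ising model

$$p(x)\propto\exp\Bigl(h\sum_ix_i+J\sum_{i\sim j}x_ix_j\Bigr),\qquad x_i=\pm1,$$

on the complete graph with four vertices, which is the test case of [9]. Here $\gamma_i(1\mid\xi)=\frac12+\frac12\tanh(h+J\sum_j\xi_j)$, and therefore

$$d_i(\gamma)=\frac{\tanh(h+3|J|)-\tanh(h-3|J|)}2.$$

For $h=0$ this is $\tanh3|J|$, while direct evaluation of (6) gives $c_i(\gamma)=3\tanh|J|$. At $|J|=\frac12\log2$, the row sum reaches the trivial value $1$, whereas $d_i(\gamma)=7/9$.

## 6 Conclusion and Remarks

The marginal probability and the belief at a node are averages of the same conditional distributions, and any two of these are within $c_i(\gamma)$ of each other. This proves the error bound of Taga and Mase in full, and shows that its convergence hypothesis is unnecessary.

We add two remarks. First, Taga and Mase also give an iterative procedure for improving their bound [9, Corollary 4]. That is a separate statement, formulated in terms of a Gibbs measure on their common space, and we have not treated it.

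Second, they suggest that their result should extend to LBP on factor graphs. There, the message to $i$ from a positive factor $\phi_A$ on a set $A\ni i$ has the form $\sum_{x_{A\setminus\{i\}}}\phi_A(x_A)\,w_A(x_{A\setminus\{i\}})$ with $w_A>0$. If no two factors containing $i$ share another variable, the product of these messages multiplies out exactly as in Proposition 1, and (7) holds.

Some such condition is needed. Take two variables joined by the two factors $f(x_i,x_j)$ and $1/f(x_i,x_j)$, where $f$ is the $3\times2$ matrix with rows $(1,1)$, $(1,1)$, $(2,\frac12)$. Then $p$ is uniform and $c_i(\gamma)=0$. A trip around the loop multiplies either message entering $i$ by the positive symmetric matrix $M_{xy}=\sum_s f(x,s)/f(y,s)$, so both messages converge to its Perron vector $v$. The row sums of $M$ are $\frac{13}2,\frac{13}2,7$, so $v$ is not constant. Hence the belief, which is proportional to $v(x_i)^2$, differs from $p_i$.
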